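\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{\bf How few valid instruments suffice: minimax bounds for multivariable Mendelian randomization with many weak instruments and uncorrelated pleiotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bias-corrected estimating equation (MRBEE) of Yang, Lorincz-Comi and Zhu estimates causal effects from $m$ weak instrumental variables (IVs) and cohorts of size $n$ at the rate $r_0=(1/n+m/n^2)^{1/2}$. Its pleiotropy theory covers a bounded number of invalid IVs. We determine how far this number can be raised. We consider a fixed number of exposures, independent normal estimation errors with known covariance, mean-zero sub-Gaussian random genetic effects, and arbitrary non-random pleiotropic effects, of which at least a fraction $q$ are zero. First, uniformly consistent estimation is possible if and only if $q\gg m^{-1/2}+n^{-1/2}$ and $r_q=r_0/\{q\sqrt{\log(e/q)}\}\to0$, and then $r_q$ is the minimax rate. Second, when in addition $q\to0$ and $m=O(n)$, we find the exact asymptotic minimax risk over sub-Gaussian effect distributions. It contains the factor $\pi^2/\{q^2\log(1/q)\}$. These bounds are attained, the constant to any prescribed accuracy, by an estimating equation that allows sample overlap, removes no IV and does not use $q$. Third, we obtain the minimax rate under any bound on the total pleiotropic variance, which shows when MRBEE without outlier removal is already optimal.
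\end{abstract}

\section{Introduction}

Mendelian randomization (MR) estimates the effects of exposures on an outcome by regressing the genetic associations of the outcome on those of the exposures. The associations are taken from genome-wide association studies (GWAS). Two features of this regression make it difficult. Its covariates carry estimation errors, which are correlated with the error in the response when the GWAS cohorts overlap. In addition, a variant may affect the outcome directly, in which case it is a pleiotropic, or invalid, instrumental variable (IV).

The first difficulty is well understood when all IVs are valid. \citet{zhao} and \citet{ye} removed the weak instrument bias in univariable two-sample MR. \citet{yang} treated several exposures and overlapping cohorts through a bias-corrected estimating equation (MRBEE); see also \citet{wu}. With $m$ IVs and cohorts of size $n$, the rate of MRBEE is $(1/n+m/n^2)^{1/2}$. The resulting requirement $m=o(n^2)$ corresponds to the identification boundary of \citet{mikusheva}.

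For the second difficulty, median and mode estimates tolerate pleiotropy of any form, but need a majority or a plurality of valid IVs \citep{bowden16,hartwig}. Other methods assume uncorrelated horizontal pleiotropy (UHP), in which the direct effects are unrelated to instrument strength \citep{bowden15,kolesar}. Their theory restricts the size or the distribution of the direct effects, for example to a normal law with a few outliers \citep{zhao}. In Section 3.4 of \citet{yang}, the direct effects are non-random numbers, while the effects on the exposures are random with mean zero. The invalid IVs are detected by a test and then deleted, and Theorem 6 there justifies the test when their number is bounded.

Non-random outliers and a random design form what robust statistics calls oblivious contamination. If the covariates are observed exactly and a fraction $q$ of the responses are clean, Huber regression has error $O(q^{-1}m^{-1/2})$ in fixed dimension, provided $q\gg m^{-1/2}$ \citep{tsakonas,dorsi}. This is optimal when the clean noise is only known to be bounded \citep{dorsi}. These results do not cover noisy covariates, and so do not apply to weak IVs. They do suggest that the model of \citet{yang} supports far more than a bounded number of outliers. We ask how many, and at what cost.

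Our first contribution is a set of lower bounds (Theorems \ref{t1} and \ref{t2}). Suppose that the estimation errors are normal with known covariance, the genetic effects are sub-Gaussian, and $s=qm$ IVs are valid while the other direct effects are unrestricted. Then uniform consistency requires
\begin{equation}\label{threshold}
s\gg\sqrt m+\frac m{\sqrt n}\qquad\text{and}\qquad s\sqrt{\log(em/s)}\gg\frac{m^{3/2}}n .
\end{equation}
We also bound the error from below under any constraint on the size of the direct effects. For $q\to0$ and $m=O(n)$ we obtain the bound with its exact constant.

Our second contribution is an estimate that attains the lower bounds for unrestricted direct effects (Theorem \ref{t3}), so that \eqref{threshold} is also sufficient. It extends the bias correction of MRBEE to nonlinear scores. In terms of rate, it allows any constant fraction of invalid IVs below one at no cost. When $q\to0$, it gains a factor $\sqrt{\log(1/q)}$ over the dependence on $q$ known for Huber regression, even though the covariates are noisy. As a by-product, we find the sharp asymptotics of a Fisher information problem of \citet{mallows} (Theorem \ref{t4}).

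Several ingredients have earlier sources. Corrected scores and deconvolution for normal measurement error are due to \citet{stefanski} and \citet{nakamura}. Fourier methods give logarithmic gains from normal noise in the location problem of \citet{kotekal}. Lattice distributions appear as candidates for least favorable priors in \citet{mallows}, and as hard instances of oblivious contamination in \citet{diakonikolas}.

Section 2 gives the model and the lower bounds. Section 3 constructs the estimate and shows that the bounds are sharp. Section 4 discusses the limitations, and the Appendix contains the proofs.

\section{Mendelian Randomization with Pleiotropy}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Psi^2=x^\top\Psi x$, and $\preceq$ for the Loewner order. The $\mathcal N(0,v)$ density is $\phi_v$, with $\phi=\phi_1$, and $\bar\psi=\psi*\phi$ for a function $\psi$. All limits are taken as $m,n\to\infty$, and $a\gg b$ means $a/b\to\infty$. Positive constants $c,C$ may change from line to line.

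\subsection{Mendelian randomization model}
For $j=1,\dots,m$, we observe the associations of the $j$th IV with $p$ exposures and with the outcome,
\begin{equation}\label{model}
\hat\beta_j=\beta_j+w_{\beta_j}\in\mathbb R^p,\qquad \hat\alpha_j=\beta_j^\top\theta+\gamma_j+w_{\alpha_j}.
\end{equation}
Here $\theta$ is the causal effect, $\gamma_j$ is the pleiotropic effect, and $p$ is fixed.

\begin{condition}[Regularity conditions]\label{cond}~
\begin{itemize}
\item[(A1)] The errors $(w_{\beta_j}^\top,w_{\alpha_j})^\top$ are i.i.d.\ $\mathcal N(0,\Omega/n)$, where $\Omega$ is fixed, known and positive definite.
\item[(A2)] The vectors $b_j=\sqrt m\beta_j$ are independent of the errors and i.i.d.\ from an unknown $F\in\mathcal F$. The class $\mathcal F$ consists of the laws with mean zero, covariance $\Psi$ satisfying $d_0^{-1}I\preceq\Psi\preceq d_0I$, and $\E\exp(\|b\|^2/\tau^2)\le2$. The constants $d_0\ge1$ and $\tau^2\ge4p$ are fixed.
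\item[(A3)] The causal effect lies in $\Theta=\{\theta:\|\theta\|\le\bar\theta\}$, where $\bar\theta\ge1$ is known. The vector $\gamma$ is non-random and lies in
\[
\Gamma(s,R)=\{\gamma\in\mathbb R^m:\ \#\{j:\gamma_j=0\}\ge s,\ \|\gamma\|\le R\}.
\]
\end{itemize}
\end{condition}

Condition (A1) takes the normal limit in Theorem 1 of \citet{yang} as exact, for cohorts of comparable size. Sample overlap enters through the off-diagonal entries of $\Omega$. Condition (A2) is their random effect assumption. In (A3), both $1\le s\le m$ and $0\le R\le\infty$ may vary with $m$ and $n$. The quantity $\|\gamma\|^2$ is the outcome variance due to the direct effects, and $R=\infty$ leaves it unrestricted. The nonzero $\gamma_j$ need not be balanced or separated from zero.

Let $\Omega_{11}$ be the leading $p\times p$ block of $\Omega$, and let $\omega$ consist of the first $p$ entries of its last column. Put $\sigma_t^2=(t^\top,-1)\Omega(t^\top,-1)^\top$. Thus $\sigma_\theta^2$ is the quantity $\psi_\theta$ of \citet{yang}. Finally, define
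\begin{gather*}
q=\frac sm,\qquad L=\log\frac eq,\qquad q_*=\Big(\frac1m+\frac1n\Big)^{1/2},\\
r_0=\Big(\frac1n+\frac m{n^2}\Big)^{1/2},\qquad r_q=\frac{r_0}{q\sqrt L},\qquad r_R=(r_0^2+R^2q_*^2)^{1/2}.
\end{gather*}

\subsection{Lower bounds}
\begin{theorem}\label{t1}
Suppose Condition \ref{cond} holds, and set
\begin{enumerate}
\item[(i)] $r=\min\{1,r_q,r_R\}$ if $q/q_*\to\infty$;
\item[(ii)] $r=\min\{1,r_R\}$ if $q/q_*$ is bounded.
\end{enumerate}
In each scenario there is a constant $c>0$ such that
\[
\liminf\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,F\in\mathcal F,\,\gamma\in\Gamma(s,R)}\Pr(\|\hat\theta-\theta\|\ge cr)\ge c .
\]
\end{theorem}

The two scenarios of Theorem \ref{t1} have different causes. In scenario (i), the direct effects are spread widely, and near zero they are placed on a lattice whose spacing is of order $(nL)^{-1/2}$. The estimation error blurs the lattice, so the valid IVs do not form a visible peak. In scenario (ii), the genetic effects take two values and the direct effects lie on a matching lattice. A change in $\theta$ then moves the lattice onto itself. In this scenario the bound does not depend on $s$, and for $R=\infty$ it rules out consistency.

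To state the exact constant, let
\begin{equation}\label{risk}
\mathcal R(\theta,\Psi)=\frac{\pi^2\sigma_\theta^2}{q^2L}\Big\{\frac pn+\frac m{n^2}\tr(\Psi^{-1}\Omega_{11})\Big\}.
\end{equation}

\begin{theorem}\label{t2}
Suppose (A1) and (A3) hold, $m=O(n)$, $q\to0$, $q/q_*\to\infty$ and $r_q=o(r_R)$. Fix an interior point $\theta_0$ of $\Theta$, a positive definite $\Psi$ and $\epsilon>0$. There are a constant $M$ and a fixed sub-Gaussian law $F$, with mean zero and covariance $\Psi$, such that when the $b_j$ are drawn from $F$ as in (A2),
\[
\liminf\ \inf_{\hat\theta}\ \sup_{\|\theta-\theta_0\|\le Mr_q,\ \gamma\in\Gamma(s,R)}\E\min\Big\{\frac{\|\hat\theta-\theta\|_\Psi^2}{\mathcal R(\theta,\Psi)},M\Big\}\ge1-\epsilon .
\]
The estimate may depend on $F$, $s$ and $R$. The sub-Gaussian parameter of $F$ may depend on $\epsilon$.
\end{theorem}

The condition $r_q=o(r_R)$ always holds for $R=\infty$. For fixed $R>0$, it holds when $q^2L\gg m/n$.

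When $m$ is comparable to $n$, Theorem \ref{t2} is specific to weak IVs. With normal genetic effects, regressing on $\hat\beta_j$ removes part of the error in $\hat\alpha_j-\hat\beta_j^\top\theta$. A finer lattice then becomes visible, and our argument would give a smaller constant than $\sigma_\theta^2$. We therefore construct a law that is nearly normal in shape, but whose characteristic function decays like that of a much wider normal law.

\section{Robust Bias-corrected Estimating Equation}

\subsection{Estimation of causal effect}
Put $X_j=\sqrt n\hat\beta_j$, $Y_j=\sqrt n\hat\alpha_j$, $U_j(t)=(Y_j-t^\top X_j)/\sigma_t$ and $c_t=(\omega-\Omega_{11}t)/\sigma_t$. For a smooth score $\psi$, define
\begin{equation}\label{ee}
S_\psi(t)=\sum_{j=1}^m\big\{X_j\,\psi(U_j(t))-c_t\,\psi'(U_j(t))\big\}.
\end{equation}
The choice $\psi(x)=x$ gives MRBEE. By Stein's identity, $\E S_\psi(\theta)=0$ for every $\gamma$. Moreover, the mean of \eqref{ee} depends on $\psi$ only through $\bar\psi$. Hence $\psi$ may oscillate, as long as $\bar\psi$ is increasing. We choose it so that $\bar\psi$ is very steep at zero, where the valid IVs lie.

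Fix $\epsilon\in(0,1/4)$ and an even real function $\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\int\varphi^2=1$ and $(\int\varphi)^2\ge1-\epsilon$. For $K\ge1$, set
\begin{gather*}
\psi_0(x)=\frac2\pi\arctan x,\qquad
h_K(x)=\frac1\pi\int(\varphi*\varphi)(\xi/K)\,e^{\xi^2/2}\,\frac{\sin(x\xi)}{\xi}\,d\xi,\\
\psi_K=(1-\epsilon)h_K+\epsilon\psi_0 .
\end{gather*}

We say that $\hat t$ \emph{solves} a continuous map $S$ on a compact convex set $\mathcal D$ if $\hat t\in\mathcal D$ and $(t-\hat t)^\top S(\hat t)\le0$ for all $t\in\mathcal D$. An interior solution is a root of $S$. A solution always exists, by Brouwer's theorem applied to the projection of $t+S(t)$ onto $\mathcal D$. Any measurable choice may be used. With $\chi(x)=1/(1+x^2)$, the estimate is computed in three steps.
\begin{enumerate}
\item Let $\tilde\theta$ solve $S_{\psi_0}$ on $\Theta$.
\item Put $\hat\rho=m^{-1}\sum_j\chi(U_j(\tilde\theta))$ and $\hat K^2=1+\lfloor(1-\epsilon)\log(1/\hat\rho)\rfloor$.
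\item Let $\hat\theta_{\rm R}$ solve $S_{\psi_{\hat K}}$ on $\{t\in\Theta:\|t-\tilde\theta\|\le\sqrt{m/n}\}$.
\end{enumerate}
None of these steps uses $s$, $R$ or $\mathcal F$.

\subsection{Asymptotic behavior}
Let $\hat\theta_{\rm BEE}$ be the MRBEE estimate computed from all $m$ IVs and projected onto $\Theta$.

\begin{theorem}\label{t3}
Suppose Condition \ref{cond} holds. The following statements are uniform over $\theta\in\Theta$, $F\in\mathcal F$ and $\gamma\in\Gamma(s,R)$.
\begin{enumerate}
\item[(i)] If $q/q_*\to\infty$, then $\|\hat\theta_{\rm R}-\theta\|=O_P(\min\{1,r_q\})$.
\item[(ii)] If also $q\to0$ and $r_q\to0$, then for every $M$,
\[
\E\min\Big\{\frac{\|\hat\theta_{\rm R}-\theta\|_\Psi^2}{\mathcal R(\theta,\Psi)},M\Big\}\le(1-\epsilon)^{-5}+o(1).
\]
\item[(iii)] For every $s$, $\|\hat\theta_{\rm BEE}-\theta\|=O_P(\min\{1,r_R\})$.
\end{enumerate}
\end{theorem}

The conditions of Theorem \ref{t2} imply $r_q\to0$, and part (ii) holds for every $d_0$ and $\tau$ with the same estimate. Therefore \eqref{risk} is the exact local asymptotic minimax risk over sub-Gaussian effect distributions. For $m=o(n)$, it equals the risk implied by Theorem 3(i) of \citet{yang}, multiplied by $\pi^2/(q^2L)$.

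\begin{corollary}\label{cor}
Under Condition \ref{cond}, the rate $r$ of Theorem \ref{t1} is the minimax rate in both scenarios. For $R=\infty$, a uniformly consistent estimate exists if and only if $q/q_*\to\infty$ and $r_q\to0$, that is, if and only if \eqref{threshold} holds.
\end{corollary}

Corollary \ref{cor} has three consequences. First, if $r_0\to0$ and $R=\infty$, the rate $r_0$ can be retained exactly when $q$ stays bounded away from zero. Second, for $R=\infty$ the number of valid IVs needed for consistency is $s\gg\sqrt m$ when $m\le n$. When $m=n^\kappa$ with $1<\kappa<2$, it is $s\gg m^{3/2}/(n\sqrt{\log n})$.

Third, suppose that $R>0$ is fixed, which corresponds to a bounded heritability of the outcome. If $m\ge n$, then MRBEE with no outlier removal is rate optimal for every $s$. If $m=o(n)$, its rate $m^{-1/2}$ can be improved if and only if $q\gg m^{-1/2}$ and $q^2L\gg m/n$. The optimal rate is then $(nq^2L)^{-1/2}$.

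\subsection{Minimum Fisher information}
The factor in \eqref{risk} comes from a one-dimensional problem. Write $I(f)=\int f'^2/f$.

\begin{theorem}\label{t4}
As $q\to0$, with the infimum taken over probability measures $G$ on $\mathbb R$,
\[
\inf_{G(\{0\})\ge q}I(\phi*G)=\{1+o(1)\}\,\frac{q^2\log(1/q)}{\pi^2}.
\]
\end{theorem}

This minimization problem goes back to \citet{mallows} and \citet{bickel}. By Brown's identity, one minus the infimum is the largest Bayes risk for a normal mean that equals zero with probability at least $q$. \citet{donoho} evaluated that risk numerically. \citet{barletta} give a lower bound of the related order $k^{-2}\log k$ for normal mixtures with $k$ components. We know of no earlier determination of the constant.

\section{Discussion}
Within the summary data model, the bounded number of invalid IVs allowed by \citet{yang} can be raised to all but a vanishing fraction, and \eqref{threshold} says exactly how small that fraction may be. The set of invalid IVs does not have to be recovered.

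The results have several limitations. The errors are assumed to be exactly normal and independent, with known covariance, and we do not derive this model from individual-level data. In such data the outcome variance grows with $\|\gamma\|^2$, so bounded $R$ is the realistic case. Correlated pleiotropy is excluded. Scenario (ii) of Theorem \ref{t1} uses two-point genetic effects, and a smaller class $\mathcal F$ may allow fewer valid IVs. For $m/n\to\infty$ we determine the rate but not the constant.

The paper gives no confidence intervals and no numerical study. The logarithmic gain is an asymptotic one: $\pi^2/(q^2L)$ falls below the worst-case variance factor $\pi/(2q^2)$ of the median only when $L>2\pi$.

\appendix
\section{Proof}
Put $\lambda=\sqrt{n/m}$, $\lambda_1=\min(1,\lambda)$, $N=\sqrt{m+n}$ and $\eta_j=\sqrt n\gamma_j$. Model \eqref{model} becomes
\[
X_j=\lambda b_j+W_j,\qquad Y_j=\lambda b_j^\top\theta+\eta_j+V_j,\qquad (W_j^\top,V_j)^\top\sim\mathcal N(0,\Omega).
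\]
We shall use the relations $\lambda r_0=q_*$, $q/q_*=s\lambda/N$ and $m\lambda^2\lambda_1^2\asymp r_0^{-2}$, and the inequality
\begin{equation}\label{peetre}
\tfrac12\chi(x)\chi(y)\le\chi(x+y)\le2\chi(x)(1+y^2).
\end{equation}
On bounded sets, $\sigma_t$, $1/\sigma_t$ and $c_t$ have bounded derivatives of every order. Constants never depend on $m,n,s,R,\gamma$ or $\theta$, nor on the parameters $a$ and $K$ below.

\subsection{Preliminary lemmas}
\begin{lemma}[Half-spaces]\label{lvc}
Let $(\zeta_j,T_j)\in\mathbb R\times\mathbb R^{p+1}$ be independent. With the supremum taken over open half-spaces $H$,
\[
\E\sup_H\Big|\sum_j\big(\zeta_j1\{T_j\in H\}-\E\zeta_j1\{T_j\in H\}\big)\Big|\le C\Big(\sum_j\E\zeta_j^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Symmetrize and condition on the data. The Rademacher process is sub-Gaussian for the $L^2$ metric of the measure $\sum_j\zeta_j^2\delta_{T_j}$. Half-spaces have VC dimension $p+2$, so their covering numbers at radius $x(\sum_j\zeta_j^2)^{1/2}$ are at most $(2/x)^C$. Dudley's inequality and Jensen's inequality give the claim; see \citet[Chapter 8]{vershynin}.
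\end{proof}

\begin{lemma}[Truncated van Trees bound]\label{lvt}
Fix a law $F$ with covariance $\Psi$, and draw the $\eta_j$ independently from a law $G$. Let $\mathcal I(\theta)$ be the Fisher information of one pair $(X_j,Y_j)$ in this mixture model. Suppose $m\mathcal I(\theta)\preceq\mathcal J$ on $\mathcal E=\{\theta:\|\theta-\theta_0\|_\Psi\le\varrho\}\subset\Theta$. Then every estimate satisfies
\begin{multline*}
\sup_{\theta\in\mathcal E,\,\gamma\in\Gamma(s,R)}\E\min\{\|\hat\theta-\theta\|_\Psi^2,4\varrho^2\}\\
\ge\tr\{\Psi(\mathcal J+C_p\varrho^{-2}\Psi)^{-1}\}-4\varrho^2\Pr\{\eta/\sqrt n\notin\Gamma(s,R)\}.
\end{multline*}
\end{lemma}
\begin{proof}
Give $\theta$ a smooth prior on $\mathcal E$ that is radial in $\|\cdot\|_\Psi$ and has information $C_p\varrho^{-2}\Psi$. The mixture density is positive and smooth in $\theta$. The van Trees inequality \citep{gill} therefore bounds the Bayes mean squared error matrix of any estimate from below by $(\mathcal J+C_p\varrho^{-2}\Psi)^{-1}$. Apply it to the $\|\cdot\|_\Psi$-projection of $\hat\theta$ onto $\mathcal E$, whose loss is at most the truncated loss. The event $\eta/\sqrt n\notin\Gamma(s,R)$ contributes at most the last term.
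\end{proof}

\subsection{Specific lemmas}
We first construct the prior for the direct effects. Fix $T\ge1$. For small $a>0$ and $K\ge1$, put $h=2\pi/K$ and
\[
g(x)=\frac a2e^{-a|x|},\qquad g_0=\frac a2e^{-a^2T^2/2},\qquad
\mu(dx)=e^{-x^2/(2T^2)}\Big\{h\sum_{l\in\mathbb Z}\delta_{lh}(dx)-dx\Big\}.
\]
Define $G_{a,K}=(g\,dx+g_0\mu)/Z_G$, where $Z_G=1+g_0\mu(\mathbb R)$.

\begin{lemma}[Properties of the prior]\label{lprior}
For sufficiently small $a$, the following hold.
\begin{enumerate}
\item[(i)] $G_{a,K}$ is a probability measure, $Z_G\ge1$, and $G_{a,K}(\{0\})=\{1+O(a)\}\pi a/K$.
\item[(ii)] Suppose $s\to\infty$, $a\ge2/(\lambda R)$, and $G_{a,K}(\{0\})\ge(1+c)q$ for a fixed $c>0$. Then $\Pr\{\eta/\sqrt n\in\Gamma(s,R)\}\to1$.
\item[(iii)] Let $v$ range over a compact subset of $(0,\infty)$ and $\kappa$ over a bounded set. Put $\phi_{v,\kappa}(z)=\phi_v(z)e^{i\kappa z}$ and $v_T=vT^2/(v+T^2)$. Then for $l=0,1,2$,
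\[
|(\phi_{v,\kappa}*\mu)^{(l)}(y)|\le C\varkappa e^{-cy^2},\qquad\text{where }\varkappa=\exp(-v_TK^2/2+CK).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $a|x|\le a^2T^2/2+x^2/(2T^2)$, we have $g(x)\ge g_0e^{-x^2/(2T^2)}$, so $G_{a,K}$ is nonnegative. By Poisson summation, $\mu(dx)=e^{-x^2/(2T^2)}\sum_{k\ne0}e^{ikKx}dx$ as a tempered distribution. Hence $0\le\mu(\mathbb R)\le C$. The atom at zero is $g_0h/Z_G$, which proves (i).

The second and fourth moments of $G_{a,K}$ are at most $3/a^2$ and $C/a^4$. Chebyshev's inequality gives $\|\eta\|^2\le4m/a^2\le nR^2$ with probability tending to one. The same inequality, applied to the binomial number of zeros, completes (ii).

For (iii), completing the square gives
\begin{multline*}
(\phi_{v,\kappa}*\mu)(y)=\frac{Te^{i\kappa y}}{\sqrt{v+T^2}}\,e^{-y^2/\{2(v+T^2)\}}\\
\times\sum_{k\ne0}\exp\Big\{-\frac{v_T(kK-\kappa)^2}2+\frac{i(kK-\kappa)T^2y}{v+T^2}\Big\}.
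\end{multline*}
Differentiate term by term and absorb the powers of $K$ into $e^{CK}$.
\end{proof}

\begin{lemma}[Fisher information]\label{linfo}
Let $Q=\mathcal N(0,\Sigma_Q)$ with $\Sigma_Q$ positive definite. Let $F(db)=P(b)Q(db)$, where $P$ is a fixed finite linear combination of functions $e^{i\xi^\top b}$ and is real and bounded away from zero. Assume either that $P\equiv1$ or that $\lambda$ is bounded away from zero. Let $v$ be the conditional variance of $V-\theta^\top W$ given $X$ when $b\sim Q$, and let $\varkappa$ be as in Lemma \ref{lprior}. Put
\[
J=\E_F\{\E_F(b\mid X)\E_F(b\mid X)^\top\}.
\]
If $\varepsilon=a^{1/4}+\varkappa/\sqrt a$ is sufficiently small, then under $G_{a,K}$,
\[
\mathcal I(\theta)\preceq\lambda^2a^2(J+C\varepsilon\lambda_1^2I),\qquad\text{and}\qquad J\preceq C\lambda_1^2I .
\]
\end{lemma}
\begin{proof}
Fix $\theta$. Write $V-\theta^\top W=\ell^\top X+z$, where $\ell$ is chosen so that, under $Q$, $z\sim\mathcal N(0,v)$ is independent of $X$. We have $\lambda_{\min}(\Omega)\le v\le\sigma_\theta^2$. The observation is equivalent to $(X,Y')$ with $Y'=Y-(\theta+\ell)^\top X=z+\eta$. Holding this transformation fixed, a change of the causal effect by $u$ adds $\lambda u^\top b$ to $Y'$.

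Let $f_Q$ be the density of $X$ under $Q$, and put
\[
f_0(x,z)=f_Q(x)\phi_v(z)\E_Q\{P(b)\mid x,z\},\qquad f_1(x,z)=f_Q(x)\phi_v(z)\E_Q\{bP(b)\mid x,z\}.
\]
With convolution in the last variable, the density of $(X,Y')$ is $f_0*G_{a,K}$. Its gradient in the causal effect is $-\lambda\,\partial_y(f_1*G_{a,K})$.

\emph{The lattice part.} Under $Q$, the law of $b$ given $(X,z)$ is $\mathcal N(M_1X+M_2z,\Sigma_b)$, where
\[
\Sigma_b=\{\Sigma_Q^{-1}+\lambda^2\operatorname{cov}(W\mid V-\theta^\top W)^{-1}\}^{-1}.
\]
Consequently,
\begin{equation}\label{small}
\E_Q\|M_1X\|^2+v\|M_2\|^2=\tr(\Sigma_Q-\Sigma_b)\le C\lambda_1^2 .
\end{equation}
For each frequency $\xi$ of $P$, the conditional mean of $e^{i\xi^\top b}$ is
\[
\exp\{i\xi^\top(M_1x+M_2z)-\xi^\top\Sigma_b\xi/2\}.
\]
The conditional mean of $be^{i\xi^\top b}$ is this quantity multiplied by $M_1x+M_2z+i\Sigma_b\xi$. The number $\kappa=\xi^\top M_2$ is bounded, and $\|\Sigma_b\xi\|\le C\lambda_1$ under either assumption of the lemma. Since $z\phi_{v,\kappa}=-v\phi_{v,\kappa}'+iv\kappa\phi_{v,\kappa}$, Lemma \ref{lprior}(iii) gives
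\[
|f_0*\mu|\le C\varkappa f_Q(x)e^{-cy^2},\qquad
\|\partial_y(f_1*\mu)\|\le C\varkappa f_Q(x)(\|M_1x\|+\lambda_1)e^{-cy^2}.
\]
On the other hand, $P\ge c$ implies $f_0*g\ge ca f_Q(x)e^{-a|y|}$. Hence
\[
|g_0f_0*\mu|\le C\varkappa\,f_0*g,\qquad\iint\frac{\|g_0\partial_y(f_1*\mu)\|^2}{f_0*g}\le Ca\varkappa^2\lambda_1^2 .
\]
Let $\mathcal I_g$ be the information when $\eta$ has density $g$. For a unit vector $u$, Minkowski's inequality and $Z_G\ge1$ give
\begin{equation}\label{i1}
(u^\top\mathcal Iu)^{1/2}\le(1-C\varkappa)^{-1/2}\{(u^\top\mathcal I_gu)^{1/2}+C\lambda\lambda_1\varkappa\sqrt a\}.
\end{equation}

\emph{The Laplace part.} Now let $b\sim F$ and $\eta\sim g$. Since $g'=-ag\sgn$, the score is $\lambda a\,\E\{b\sgn(\eta)\mid X,Y'\}$. Put $d=\E(b\mid X,z)-\E(b\mid X)$ and $\Phi=\E(d\mid X,Y')$. The $L^4$ norms of $\E(b\mid X)$ and $d$ are at most $C\lambda_1$. This follows from \eqref{small} if $P\equiv1$, and from Jensen's inequality otherwise. In particular $J\preceq C\lambda_1^2I$.

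The score divided by $\lambda a$ equals
\[
\E(b\mid X)\,\E\{\sgn(\eta)\mid X,Y'\}+\E[d\{\sgn(\eta)-\sgn(Y')\}\mid X,Y']+\sgn(Y')\Phi .
\]
The second moment matrix of the first term is at most $J$. The density of $z$ is at most $C\phi_v$, so the two signs differ with probability at most $\Pr(|\eta|\le|z|)\le Ca$. By H\"older's inequality, the second term has $L^2$ norm at most $C\lambda_1a^{1/4}$.

For the third term, $Y'$ has density $g(y-z)$ given $(X,z)$, and $\E(d\mid X)=0$. Thus $\E\{d^\top\Phi\,g(Y')/g(Y'-z)\}=0$, and
\[
\|\Phi\|_{L^2}^2=\E\big[d^\top\Phi\,\{1-g(Y')/g(Y'-z)\}\big]\le\|\Phi\|_{L^2}\,\|d(e^{a|z|}-1)\|_{L^2}.
\]
This gives $\|\Phi\|_{L^2}\le Ca\lambda_1$. Altogether,
\[
(u^\top\mathcal I_gu)^{1/2}\le\lambda a\{(u^\top Ju)^{1/2}+C\lambda_1a^{1/4}\}.
\]
Substitute this in \eqref{i1} and square.
\end{proof}

The remaining lemmas concern the estimating equation. Let
\[
k(x)=\frac1{2\pi}\Big(\int\varphi(\xi)e^{ix\xi}d\xi\Big)^2 .
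\]
This is an even Schwartz probability density with $k(0)\ge(1-\epsilon)/(2\pi)$.

\begin{lemma}[Properties of the scores]\label{lscore}
We have $\bar\psi_0'\ge c\chi$ and $\bar h_K'(x)=2Kk(Kx)$. With $A_K=CK^Ce^{K^2/2}$,
\[
|\psi_K(x)-\psi_0(x)|\le\frac{A_K}{1+|x|},\qquad|\psi_K^{(l)}(x)|\le\frac{A_K}{(1+|x|)^{l+1}}\quad(1\le l\le p+1).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{peetre}. The Fourier transform of $h_K'$ is $2(\varphi*\varphi)(\xi/K)e^{\xi^2/2}$. Convolution with $\phi$ cancels the exponential factor, which gives the second claim.

This transform is supported in $[-K,K]$, and its derivatives of any fixed order are bounded by $CK^Ce^{K^2/2}$. Integration by parts gives the stated decay for the derivatives of $h_K$. Also, $h_K$ is odd and $\int h_K'=2(\varphi*\varphi)(0)=2$, so $|h_K(x)-\sgn(x)|\le A_K/(1+|x|)$. The function $\psi_0$ satisfies the same bounds with a constant in place of $A_K$.
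\end{proof}

Write $\mathsf S_\psi(t)=\E S_\psi(t)$ and $\rho=m^{-1}\sum_j\chi(\eta_j)$. Note that $q\le\rho\le1$.

\begin{lemma}[Mean of the estimating equation]\label{ldrift}
For $t\in\Theta$, put $\delta=\lambda(\theta-t)/\sigma_t$. For $\psi=\psi_0$ and for $\psi=\psi_K$,
\begin{equation}\label{d1}
\delta^\top\mathsf S_\psi(t)\ge c\lambda m\rho\,\|\delta\|\min(\|\delta\|,1).
\end{equation}
Moreover,
\begin{align}
\delta^\top\mathsf S_{\psi_K}(t)&\ge c\lambda s\,\|\delta\|\min(K\|\delta\|,1),\label{d2}\\
\delta^\top\mathsf S_{\psi_K}(t)&\ge(1-\epsilon)^2\pi^{-1}\lambda sK\|\delta\|_\Psi^2\,(1-CK\|\delta\|).\label{d3}
\end{align}
\end{lemma}
\begin{proof}
Let $x_j=\eta_j/\sigma_t$. Then $U_j(t)=x_j+b_j^\top\delta+Z_j$, where $Z_j=(V_j-t^\top W_j)/\sigma_t$ is standard normal and $\operatorname{cov}(W_j,Z_j)=c_t$. Given $b_j$, Stein's identity yields $\E\{W_j\psi(U_j)\}=c_t\E\psi'(U_j)$. Since $\E b=0$,
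\[
\delta^\top\mathsf S_\psi(t)=\lambda\sum_j\E\big[b^\top\delta\,\{\bar\psi(x_j+b^\top\delta)-\bar\psi(x_j)\}\big].
\]
Every summand is nonnegative for $\psi_0$ and for $h_K$, because $\bar\psi_0$ and $\bar h_K$ are nondecreasing. By (A2) and the Paley--Zygmund inequality, $\Pr(|b^\top\delta|\ge c\|\delta\|)\ge c$.

By Lemma \ref{lscore} and \eqref{peetre},
\[
y\{\bar\psi_0(x+y)-\bar\psi_0(x)\}\ge c\chi(x)|y|\min(|y|,1).
\]
As $\chi(x_j)\asymp\chi(\eta_j)$, this proves \eqref{d1}.

For the other two bounds, keep only the $h_K$ part of the $s$ summands with $x_j=0$. We have $\bar h_K(y)=2\int_0^{Ky}k$. Therefore
\[
y\bar h_K(y)\ge c|y|\min(K|y|,1),\qquad y\bar h_K(y)\ge2k(0)Ky^2-CK^2|y|^3 .
\]
Taking expectations at $y=b^\top\delta$ gives \eqref{d2} and \eqref{d3}.
\end{proof}

\begin{lemma}[Local fluctuations]\label{llocal}
Let $\mathcal T=\{t\in\Theta:\|t-\theta\|\le2/\lambda\}$ and
\[
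\Xi=\sum_j\big[X_j\psi_0(U_j(\theta))-\E\{X_j\psi_0(U_j(\theta))\}\big].
\]
If $K\ge1$ is non-random and $K^2\le(1-\epsilon)\log(1/\rho)+C$, then
\[
\E\sup_{t\in\mathcal T}\|S_{\psi_K}(t)-\mathsf S_{\psi_K}(t)-\Xi\|^2\le CN^2\rho^{\epsilon/2}.
\]
Furthermore, $\E\|\Psi^{-1/2}\Xi\|^2\le np+m\tr(\Psi^{-1}\Omega_{11})$.
\end{lemma}
\begin{proof}
The last claim follows from independence, $|\psi_0|\le1$ and $\E X_jX_j^\top=\lambda^2\Psi+\Omega_{11}$.

Let $\varrho=\min(1,1/\lambda)$ and write $t=\theta+\varrho z$. The ball $\mathcal B=\{\|z\|\le2\bar\theta\}$ covers $\mathcal T$. Define
\[
H_j(z)=X_j\psi_K(U_j(t))-c_t\psi_K'(U_j(t))-X_j\psi_0(U_j(\theta)).
\]
On $\mathcal B$, each derivative of $U_j$ in $z$ of order at most $p$ is bounded by $C(|U_j|+\varrho\|X_j\|)$. By the chain rule and Lemma \ref{lscore}, each derivative of $H_j$ of order $1,\dots,p$ is bounded in norm by
\[
CA_K(1+\|X_j\|)(1+\varrho\|X_j\|)^p\chi^{1/2}(U_j(t)).
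\]
The same bound holds for $H_j(0)$, with $t=\theta$. Since $\lambda\varrho\le1$, we have $\varrho\|X_j\|\le\|b_j\|+\|W_j\|$, and \eqref{peetre} gives
\[
\chi(U_j(t))\le C\chi(\eta_j)(1+\|b_j\|^2+\|W_j\|^2+V_j^2).
\]
Integrating the gradient from $0$ also controls $H_j(z)$ itself. Thus, for all multi-indices $|\iota|\le p$ and all $z\in\mathcal B$,
\[
\E\|\partial^\iota H_j(z)\|^2\le CA_K^2(1+\lambda^2)\chi(\eta_j).
\]
The Sobolev inequality on $\mathcal B\subset\mathbb R^p$ states that $\sup\|H\|^2\le C\sum_{|\iota|\le p}\int\|\partial^\iota H\|^2$. Apply it to $H=\sum_j(H_j-\E H_j)$ and use independence. This gives $\E\sup\|H\|^2\le CA_K^2N^2\rho$. Finally, $A_K^2\rho\le CK^C\rho^\epsilon\le C\rho^{\epsilon/2}$.
\end{proof}

\subsection{Proofs of theorems in section 2}
\begin{proof}[Proof of Theorem \ref{t1}]
We use the following consequence of Lemma \ref{lvt}, with $\Psi=I$, $\theta_0=0$ and $\varrho=r'\le1$. Suppose $m\mathcal I\preceq Cr'^{-2}I$ and the prior lies in $\Gamma(s,R)$ with probability tending to one. Then the truncated risk is at least $cr'^2$. The truncated loss is at most $4r'^2$, so the conclusion of the theorem holds with $r'$ in place of $r$.

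\emph{No pleiotropy.} Take $F=\mathcal N(0,I)$ and $\gamma=0$. Then $(X,Y-\theta^\top X)$ is normal, with covariance at least $c\operatorname{diag}\{(1+\lambda^2)I,1\}$. Hold these coordinates fixed and move the causal effect along a unit vector $u$. The derivative of the covariance has off-diagonal block $\lambda^2u$ and zero diagonal blocks. Hence $\mathcal I\preceq C\lambda^4(1+\lambda^2)^{-1}I$, which gives the lower bound $\min(1,r_0)$ in both scenarios.

\emph{Scenario (i).} Here $s\to\infty$. Use Lemma \ref{linfo} with $F=Q=\mathcal N(0,I)$ and $T=1$. Let $v_*>0$ be a lower bound for $v_T$, and take $K^2=4\log(1/a)/v_*$. There is a constant $a_0$ such that, for $a\le a_0$, we have $\varkappa\le a$ and
\[
m\mathcal I\preceq Ca^2r_0^{-2}I,\qquad G_{a,K}(\{0\})\ge ca/\sqrt{\log(1/a)}.
\]
Choose $a=\max\{C_1q\sqrt L,\,2/(\lambda R)\}$ with a large constant $C_1$.

If $a>a_0$, then $\min(r_q,r_R)\le Cr_0$, and the first step suffices. If $a\le a_0$, then $\log(1/a)\le L$, so the atom at zero is at least $2q$ and Lemma \ref{lprior}(ii) applies. We obtain the lower bound $\min(1,r_0/a)$. Now $r_0/a=\min(r_q/C_1,Rq_*/2)$, and $\lambda R\ge2/a_0$ implies $r_R\le CRq_*$. This proves (i).

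\emph{Scenario (ii).} In view of the first step, it suffices to prove the bound $\min(1,Rq_*)$. Suppose $q\le C_*q_*$ with $C_*\ge1$. Put $a=8C_*q_*$, which tends to zero, and $\Delta=\min(1,aR/2)$. On the integers, define
\[
\mathsf p_1(l)=\tanh(a/2)e^{-a|l|},\qquad\mathsf p_0(l)=\{\mathsf p_1(l-1)+\mathsf p_1(l+1)\}/2 .
\]
Let $F$ be uniform on $\{-1,1\}^p$. Under hypothesis $i\in\{0,1\}$, take $\theta=(i\Delta,0,\dots,0)^\top$ and $\gamma_j=\Delta l_j/\sqrt m$, where the $l_j$ are i.i.d.\ from $\mathsf p_i$. Both laws have mass $\{1+o(1)\}a/2$ at zero, second moment $\{2+o(1)\}/a^2$, and fourth moment $O(a^{-4})$. Since $ma\to\infty$, Chebyshev's inequality shows that $\gamma\in\Gamma(s,R)$ with probability tending to one under each hypothesis.

Drop the index $j$, and let $b^{(1)}$ be the first coordinate of $b$. Under both hypotheses $Y=\lambda\Delta\Lambda+V$, where $\Lambda=l+ib^{(1)}$. It therefore suffices to compare the laws of $(\Lambda,X,V)$. The likelihood ratio of $(\Lambda,b,W,V)$ is
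\[
\frac{\mathsf p_1(\Lambda-b^{(1)})}{\mathsf p_0(\Lambda)}=1+b^{(1)}B(\Lambda),\qquad B(l)=\frac{\mathsf p_1(l-1)-\mathsf p_1(l+1)}{2\mathsf p_0(l)},
\]
and $|B|\le\tanh a\le a$. Under hypothesis $0$, $\Lambda$ is independent of $(b,W,V)$. The chi-squared divergence for $(\Lambda,X,V)$ is thus at most $a^2\E\{\E(b^{(1)}\mid X,V)^2\}$.

Conditioning also on the other coordinates of $b$ can only increase this second moment. The conditional mean then becomes $\tanh\{\nu(\nu b^{(1)}+Z)\}$, where $\nu^2=\lambda^2(\Omega^{-1})_{11}$ and $Z$ is standard normal. Its second moment is at most $\min\{1,\nu^2(1+\nu^2)\}\le C\lambda_1^2$.

Because $mq_*^2\lambda_1^2\le2$, the Kullback--Leibler divergence between the two hypotheses, for all $m$ IVs, is at most $CC_*^2$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-CC_*^2)$. An estimate with error below $\Delta/2$ identifies the hypothesis, and $\Delta\ge\min(1,Rq_*)$. This proves (ii).
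\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Here $\lambda$ is bounded away from zero. Let $\epsilon_1>0$ be small, and put
\[
J_G=\lambda^2\Psi(\lambda^2\Psi+\Omega_{11})^{-1}\Psi=\Psi-(\Psi^{-1}+\lambda^2\Omega_{11}^{-1})^{-1}.
\]
Then $J_G\succeq c\Psi$.

\emph{The law of the genetic effects.} In Lemma \ref{linfo},
\[
v=\sigma_\theta^2\{1-c_\theta^\top(\lambda^2\Sigma_Q+\Omega_{11})^{-1}c_\theta\}.
\]
We may therefore fix $\tau_1>1$ and $T$ so large that $v_T\ge(1-\epsilon_1)\sigma_{\theta_0}^2$ for all $\theta$ near $\theta_0$, whenever $\Sigma_Q\succeq\tau_1^2\Psi/2$.

Consider the Gaussian bump $\Pi=\phi/\phi_{\tau_1^2}$. Its periodization $\Pi_D(x)=\sum_l\Pi(x+lD)$ dominates $\Pi$ and converges to it pointwise and boundedly as $D\to\infty$. By Fej\'er's theorem, for each $\delta_0>0$ there is an even trigonometric polynomial $P_1$ with $\Pi_D+\delta_0\le P_1\le\Pi_D+2\delta_0$. Let $F_1$ be the law with density proportional to $P_1\phi_{\tau_1^2}$, and let $\varsigma^2$ be its variance. Given $\delta_1\in(0,1)$, we can take $D$ large and $\delta_0$ small so that
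\[
F_1\ge(1-\delta_1)\mathcal N(0,1)\ \text{ as measures},\qquad|\varsigma^2-1|\le\delta_1 .
\]
Let $F$ be the law of $\Psi^{1/2}b'/\varsigma$, where $b'$ has i.i.d.\ coordinates from $F_1$. It has mean zero and covariance $\Psi$. It is of the form required in Lemma \ref{linfo}, with $\Sigma_Q=\tau_1^2\Psi/\varsigma^2$, and in particular it is sub-Gaussian.

The law $F$ is a mixture that gives weight $(1-\delta_1)^p$ to $\mathcal N(0,\Psi/\varsigma^2)$. Revealing the mixture component can only reduce the expected conditional covariance of $b$. Hence
\[
\Psi-J\succeq(1-\delta_1)^p(\varsigma^2\Psi^{-1}+\lambda^2\Omega_{11}^{-1})^{-1}\succeq(1-\delta_1)^{p+1}(\Psi-J_G).
\]
For small $\delta_1$, this implies $J\preceq(1+\epsilon_1)J_G$ for all $m$ and $n$ under consideration.

\emph{The law of the direct effects.} Take
\[
K^2=\frac{(1+\epsilon_1)L}{(1-\epsilon_1)\sigma_{\theta_0}^2},\qquad a=\frac{(1+\epsilon_1)qK}\pi .
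\]
Then $a\to0$ and $\varkappa^2\le\exp\{-(1+\epsilon_1)L+C\sqrt L\}=o(a)$. The atom at zero is $\{1+\epsilon_1+o(1)\}q$. The assumptions $q\to0$ and $r_q=o(r_R)$ give $a\lambda R\to\infty$, so Lemma \ref{lprior}(ii) applies. By Lemma \ref{linfo}, for large $m,n$ and all $\theta$ near $\theta_0$,
\[
m\mathcal I(\theta)\preceq\mathcal J=(1+2\epsilon_1)na^2J_G .
\]

Apply Lemma \ref{lvt} with $\varrho=M_0r_q$. Since $\mathcal J\succeq cr_q^{-2}\Psi$, a large constant $M_0$ gives $C_p\varrho^{-2}\Psi\preceq\epsilon_1\mathcal J$. Also, $\tr(\Psi J_G^{-1})=p+(m/n)\tr(\Psi^{-1}\Omega_{11})$. The truncated risk is therefore at least
\[
\frac{1-\epsilon_1}{(1+2\epsilon_1)(1+\epsilon_1)^4}\,\mathcal R(\theta_0,\Psi)-o(r_q^2).
\]
Finally, $r_q\to0$, so $\mathcal R(\theta,\Psi)/\mathcal R(\theta_0,\Psi)\to1$ uniformly on $\mathcal E$, and $\mathcal R\asymp r_q^2$. Choose $\epsilon_1$ small and then $M$ large.
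\end{proof}

\subsection{Proofs of theorems in section 3}
\begin{proof}[Proof of Theorem \ref{t3}]
We argue along an arbitrary sequence of parameters, passing to subsequences when needed. This gives uniformity. Suppose $\hat t$ solves $S_\psi$ on a set containing $\theta$, and let $\delta=\lambda(\theta-\hat t)/\sigma_{\hat t}$. Then $\delta^\top S_\psi(\hat t)\le0$, and hence
\begin{equation}\label{basic}
\delta^\top\mathsf S_\psi(\hat t)\le|\delta^\top\{S_\psi(\hat t)-\mathsf S_\psi(\hat t)\}| .
\end{equation}

\emph{The initial estimate.} Each of $\psi_0$ and $\chi$ is a constant plus an integral of the step functions $1\{x>y\}$ against a finite signed measure. Each event $\{U_j(t)>y\}$ is a half-space in $(X_j,Y_j)$. Lemma \ref{lvc} therefore gives
\begin{gather}
\sup_{t\in\Theta}\|S_{\psi_0}(t)-\mathsf S_{\psi_0}(t)\|=O_P(N),\label{g1}\\
\sup_{t\in\Theta}\Big|\frac1m\sum_j\{\chi(U_j(t))-\E\chi(U_j(t))\}\Big|=O_P(m^{-1/2}).\label{g2}
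\end{gather}
By \eqref{d1}, \eqref{basic} and \eqref{g1}, the vector $\delta$ associated with $\tilde\theta$ satisfies
\[
\min(\|\delta\|,1)=O_P\{N/(\lambda s)\}=O_P(q_*/q)=o_P(1).
\]
With probability tending to one, the set used in step 3 thus contains $\theta$ and is contained in $\mathcal T$.

\emph{The frequency.} For $t\in\mathcal T$, the variable $U_j(t)-\eta_j/\sigma_t$ has a bounded second moment. By \eqref{peetre} and Jensen's inequality, $\E\chi(U_j(t))\asymp\chi(\eta_j)$. Since $m^{-1/2}\le q_*=o(\rho)$, \eqref{g2} gives $c\rho\le\hat\rho\le C\rho$ with probability tending to one. On this event,
\begin{equation}\label{freq}
|\hat K^2-(1-\epsilon)\log(1/\rho)|\le C .
\end{equation}
As $\hat K^2$ is an integer, it then belongs to a non-random set of bounded cardinality. We may apply Lemma \ref{llocal} to each element of this set. From now on let $\delta$ be associated with $\hat\theta_{\rm R}$, so that $\|\delta\|\le C$. Inequality \eqref{basic} becomes
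\begin{equation}\label{main}
\delta^\top\mathsf S_{\psi_{\hat K}}(\hat\theta_{\rm R})\le\|\delta\|_\Psi\{\|\Psi^{-1/2}\Xi\|+O_P(N\rho^{\epsilon/4})\}=\|\delta\|\,O_P(N).
\end{equation}

\emph{Part (i).} If $\rho\ge qL$, then \eqref{d1} and \eqref{main} give $\|\delta\|=O_P\{q_*/(qL)\}$. Hence
\begin{equation}\label{dense}
\|\hat\theta_{\rm R}-\theta\|=O_P(r_q/\sqrt L).
\end{equation}
If $\rho<qL$, then \eqref{freq} and $\hat K\ge1$ imply $\hat K^2\ge cL$. By \eqref{d2} and \eqref{main}, $\hat K\|\delta\|=O_P(q_*/q)=o_P(1)$. Hence $\|\hat\theta_{\rm R}-\theta\|=O_P(r_q)$. Since $\Theta$ is bounded, (i) follows.

\emph{Part (ii).} If $\rho\ge qL$, then \eqref{dense} shows that the error is $o_P(r_q)$, and the claim follows. Otherwise $\rho\to0$ and $\hat K^2\ge\{1-\epsilon-o_P(1)\}L$. In addition, $\hat K\|\delta\|=o_P(1)$, and $\sigma_{\hat\theta_{\rm R}}=\sigma_\theta+o_P(1)$ because $r_q\to0$. Combining \eqref{d3} with \eqref{main} yields
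\[
\|\hat\theta_{\rm R}-\theta\|_\Psi\le\frac{\pi\sigma_\theta\|\Psi^{-1/2}\Xi\|}{(1-\epsilon)^{5/2}\lambda^2s\sqrt L}+o_P(r_q).
\]
We have $\lambda^2s=nq$. By Lemma \ref{llocal}, the first term on the right has second moment at most $(1-\epsilon)^{-5}\mathcal R(\theta,\Psi)$. The remainder is negligible under the truncated loss.

\emph{Part (iii).} We may assume $R<\infty$ and $r_0\to0$, since otherwise the boundedness of $\Theta$ suffices. Before projection, the error of MRBEE is
\[
\Big(\sum_jX_jX_j^\top-m\Omega_{11}\Big)^{-1}\sum_j\{X_j(\eta_j+V_j-\theta^\top W_j)-\sigma_\theta c_\theta\}.
\]
The matrix being inverted equals $n\{\Psi+O_P(m^{-1/2}+\sqrt m/n)\}=n\{\Psi+o_P(1)\}$. The terms of the second sum are independent with mean zero. Their second moments add to at most $C(1+\lambda^2)(m+nR^2)\le Cn^2r_R^2$. Projection onto $\Theta$ does not increase the error.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
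Theorem \ref{t3} matches Theorem \ref{t1}. In scenario (i), use $\hat\theta_{\rm R}$ when $r_q\le r_R$ and $\hat\theta_{\rm BEE}$ otherwise. In scenario (ii), use $\hat\theta_{\rm BEE}$.

Let $R=\infty$. If $q/q_*\not\to\infty$ or $r_q\not\to0$, apply Theorem \ref{t1} along a subsequence to rule out uniform consistency. The condition $q/q_*\to\infty$ is the first part of \eqref{threshold}. Given this condition, $r_q\to0$ is equivalent to the second part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For the upper bound, take $v=1$ and fix $T$ with $v_T\ge1-\epsilon$. Put $K^2=(1+\epsilon)L/(1-\epsilon)$ and $a=(1+\epsilon)qK/\pi$. For small $q$, the atom of $G_{a,K}$ at zero exceeds $q$, and $\varkappa^2=o(a)$. We have $I(\phi*g)\le I(g)=a^2$ and $\phi*g(y)\ge cae^{-a|y|}$. Lemma \ref{lprior}(iii) and Minkowski's inequality give
\[
I(\phi*G_{a,K})^{1/2}\le(1-C\varkappa)^{-1/2}(a+C\varkappa\sqrt a)=\{1+o(1)\}a .
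\]

For the lower bound, let $G(\{0\})\ge q$ and $f=\phi*G$. Put $\rho=\int\chi\,dG$ and $K^2=1+(1-\epsilon)\log(1/\rho)$. Integration by parts and the Cauchy--Schwarz inequality give $I(f)\ge(\int\psi_K'f)^2/\int\psi_K^2f$. By Lemma \ref{lscore} and \eqref{peetre},
\[
\int\psi_K'f=\int\bar\psi_K'\,dG\ge\frac{(1-\epsilon)^2qK}\pi+c\rho,\qquad
\Big(\int\psi_K^2f\Big)^{1/2}\le1+CA_K\sqrt\rho\le1+C\rho^{\epsilon/4}.
\]
If $\rho\ge qL$, then $I(f)\ge cq^2L^2$. Otherwise $\rho\to0$ and $K^2\ge\{1-\epsilon-o(1)\}L$, so $I(f)\ge\{(1-\epsilon)^5-o(1)\}q^2L/\pi^2$. Let $\epsilon\to0$ in both bounds.
\end{proof}

\end{document}
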